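# Experimentation and Myopic Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myopic individuals choose among actions with unknown payoff distributions on $[0,1]$. Each uses in each round a rule that attains minimax regret for that round, where regret is evaluated ex ante and earlier rules are taken as given. Each sees an exogenous sample of recent actions and payoffs whose size grows without bound; recalling one's own past is enough. With two actions we show that regret vanishes in every equilibrium, uniformly over all payoff distributions, for any population and any additional signals. Under perfect recall the slowest decline across informational settings is $(0.278\ldots+o(1))/\ln n$ in round $n$. Regret is $O(n^{-1/6})$ if the two actions have binary payoffs and a fixed number of individuals per round see the entire history and nothing else. With $K$ actions the largest long run regret across informational settings is exactly $(K-2)/(K-1)$.

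## 1 Introduction

An individual who only cares about her next payoff attaches no value to experimentation. This paper asks whether she will nevertheless learn what is best when she has no prior and minimizes maximum regret.

With a prior the answer is known to be negative. Early bad luck can cause the better of two actions to be abandoned forever. Rothschild (1974) shows this even for a forward looking individual, and Bala and Goyal (1998) show that it can happen in an infinite network. Banihashem et al. (2023) establish such failures for a wide range of Bayesian and frequentist myopic individuals who see the entire history.

The literature offers several remedies: (a) optimism, (b) diversity of tastes, (c) a planner who controls what is observed, and (d) payoff structures in which one action is informative about another. Banihashem et al. (2023) quantify how much of (a) is needed, and Koh and Li (2026) is a recent study of (b). Kremer et al. (2014) and Immorlica et al. (2020) belong to (c). Regarding (d), Slivkins et al. (2025) characterize the finite structures in which the greedy algorithm succeeds. They find that it only does so when the expected payoff of an inferior action reveals this action to be inferior.

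Schlag (2004) introduces *equilibrium minimax regret*. Each individual selects her rule for round $n$ to minimize the maximum, over all decision-problems, of her regret in round $n$. Regret is calculated ex ante, given the rules used in earlier rounds. Schlag considers two actions and a single round of memory. In his equilibrium an infinite population of imitators learns the best action. However, maximum regret remains at $1/8$ for an isolated individual and converges to about $0.067$ for two individuals. Equilibrium under longer memory is left open (see his Remark 4). These findings suggest that learning is owed to the infinite population, in which no action is ever lost.

We show that the decision criterion itself causes learning once the bound on memory is lifted. None of (a) to (d) is needed, and a single individual suffices. Our condition, called *large samples*, is that individuals eventually see the actions and payoffs of an arbitrarily large, exogenously given set of recent choices. Apart from this we allow any network and any signals about the decision-problem, and individuals may live forever or choose only once. Payoffs lie in $[0,1]$. We find the following.

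(i) With two actions and large samples, maximum regret converges to zero in every equilibrium. With samples of size $m$ it is at most $5/\sqrt m$ in the long run (Proposition 2).

(ii) With two actions and perfect recall, the largest regret in round $n$ across all informational settings and equilibria is $(w+o(1))/\ln n$, where $w\approx0.278$ (Proposition 5).

(iii) Suppose that there are two actions with binary payoffs, and that $N$ individuals per round see the entire history and nothing else. Then maximum regret in round $n$ is at most $17(N/n)^{1/6}$ in every equilibrium (Proposition 7). For $N=1$ this is the standard two-armed bandit in which myopic Bayesians fail.

(iv) For finitely many actions and any closed set of decision-problems we determine the largest long run regret across settings with large samples (Proposition 8). For $K$ actions and unrestricted distributions it equals $(K-2)/(K-1)$ (Proposition 9). So with three or more actions a suitable initial signal can block learning.

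Why should a myopic individual keep experimenting? She acts as if she had a least favorable prior, and such a prior only puts weight on decision-problems in which her regret is maximal. Suppose that there are two actions and that learning has come to a halt with maximum regret $v>0$. She then knows the mean of the action she has settled on. In *every* decision-problem to which the prior gives weight, the two means differ by at least $v$ and she has settled on the worse action with positive probability. Now consider the lowest mean that occurs in these decision-problems. It can only belong to a worse action, so an individual who has settled on an action with this mean will switch. Hence learning has not come to a halt. A Bayesian is not exposed to this argument, as she may give weight to decision-problems in which she makes no mistakes.

The proofs do not require us to compute an equilibrium. They combine two known ideas. The first is that imitating an observed choice gives a lower bound on performance, as in the improvement principle of Banerjee and Fudenberg (2004) and Acemoglu et al. (2011). The second is Cover's (1987) observation that monotone randomization helps to pick the larger of two numbers after seeing only one of them. Result (iv) builds on self-confirming equilibrium (Fudenberg and Levine, 1993). Battigalli et al. (2015) show that ambiguity aversion enlarges the set of such equilibria, so doing without a single prior does not by itself favor learning.

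The closest precursor of our main finding is due to Manski (2009). He proposes to apply minimax regret to successive cohorts and notes that the resulting diversification generates experiments as a by-product. His cohorts are large, so there is no sampling error. Here each choice yields one noisy payoff, and the question is whether experimentation ever stops.

Section 2 describes the environment and Section 3 the equilibrium concept. Section 4 deals with two actions and Section 5 with any number of actions. Section 6 concludes. The appendix constructs the slow settings needed for (ii).

## 2 Decision Problems, Observations and Rules

There is a set $\mathcal A$ of $K\ge2$ actions with generic elements $C$ and $D$. Let $\mathcal P$ be the compact metric space of distributions on $[0,1]$ under weak convergence. A *decision-problem* $\psi=(P_C)_{C\in\mathcal A}\in\mathcal P^K$ assigns a payoff distribution to each action. Let $\pi_C=\pi_C(\psi)$ be the mean of $P_C$ and let
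$$\ell(\psi,C)=\max_D\pi_D-\pi_C .$$
If all payoffs lie in $\{0,1\}$ we call $\psi$ *Bernoulli* and identify it with its vector of means. Individuals only know that $\psi$ belongs to a given nonempty closed set $\Psi\subseteq\mathcal P^K$. The leading case is $\Psi=\mathcal P^K$.

In each round $n=1,2,\ldots$ at least one and at most countably many individuals are active. A *choice* $i$ consists of an individual and a round in which she is active. A round has three stages.

1. Each choice $i$ of this round receives an *observation* $h_i$. The observations are drawn jointly according to a given Markov kernel, which may depend on $\psi$ and on all earlier observations, actions and payoffs.
2. Actions are drawn independently from $f_i(h_i)$. Here the *rule* $f_i$ is a measurable map from observations to distributions on $\mathcal A$.
3. Conditional on everything so far, payoffs are independent, and action $C$ yields a draw from $P_C$.

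The set of choices together with the kernels in stage 1 is called the *informational setting*. It is known to the individuals. Memory is part of the setting, as $h_i$ is everything the individual knows when making choice $i$.

A *sample* for $i$ is a fixed finite set of choices from earlier rounds whose actions and payoffs can be read off from $h_i$. The setting has *samples of size $m$* if for every $n_0$ there is $n_1$ such that each choice from round $n_1$ on has a sample with $m$ members, all from rounds $n\geq n_0$. It has *large samples* if this holds for every $m$.

We speak of *perfect recall* if the same individuals are active in all rounds and each remembers all her observations, actions and payoffs. Perfect recall implies large samples, whatever is observed about others. Samples are also large if one new individual enters in each round and sees the actions and payoffs of a given set of predecessors whose size tends to infinity.

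The following notation is used for any sample. List its members in the order of their rounds, and let $k_C$ be the number of members who chose $C$. Let $Y^C_1,Y^C_2,\ldots$ be their payoffs in this order, continued after position $k_C$ by fresh draws from $P_C$. Given her action and the actions and payoffs listed before her, the payoff of a member has the distribution belonging to her action. So by optional skipping the sequence $(Y_k^C)_k$ is i.i.d. with distribution $P_C$. Let $\bar Y^C_k$ be the average of its first $k$ terms. The number $k_C$ may depend on this sequence, so we will use estimates that hold for many $k$ simultaneously.

The *imitation rule* for a nonempty sample selects a member uniformly at random and copies her action.

## 3 Myopic Behavior under Regret

Fix the rules of all earlier rounds. The *regret* of rule $f$ at choice $i$ in decision-problem $\psi$ is
$$r_i(\psi,f)=E_\psi\,\ell(\psi,a),$$
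where $a$ is the action selected by $f$ and the expectation is taken ex ante. This is what Schlag (2004) calls interim-regret. We drop the index $i$ when no confusion arises. The *maximum regret* of $f$ is $\sup_{\psi\in\Psi}r_i(\psi,f)$, and $f$ *attains minimax regret* if no rule for $i$ has a lower maximum regret.

A profile of rules is an *equilibrium* if each of its rules attains minimax regret. No symmetry or linearity is imposed. It is an *approximate equilibrium* if there are numbers $\varepsilon_n\to0$ such that the maximum regret of each rule in round $n$ is within $\varepsilon_n$ of the infimum. Every equilibrium is an approximate equilibrium. Approximate equilibria exist in every setting, as they can be constructed round by round.

Given a profile, let
$$V_n=\sup_{i\text{ in round }n}\ \sup_{\psi\in\Psi}\ r_i(\psi,f_i).$$
If $V_n\to0$ then in every decision-problem the probability of choosing a best action converges to one.

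Two simple facts will be used repeatedly. A mixture of finitely many rules is again a rule. In each decision-problem, the regret of the imitation rule is the average regret of the members of the sample.

## 4 Two Actions

Throughout this section $\mathcal A=\{A,B\}$. When the means differ we write $H$ for the better and $L$ for the worse action, and set $\Delta=\pi_H-\pi_L$. Decision-problems with equal means cause no regret and are ignored. Let
$$w=\max_{z>0}\frac{z}{1+e^z}\approx0.278 .$$

### 4.1 Preliminaries

Consider a rule $f$ and a sample, and let $a$ be the action selected by $f$. For $T>0$ let
$$u_T(\psi,f)=\Delta\cdot\Pr\nolimits_\psi\left(a=L,\ k_L<T/\Delta\right).$$
This is the regret incurred by choosing the worse action when it appears rarely in the sample. We think of it as the cost of experimentation. The remainder $r-u_T$ is the cost of choosing the worse action although its mean is well known. The next lemma shows that a single modification of $f$ lowers regret in all decision-problems in which this remainder is large.

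**Lemma 1** *For each $c>w$ there are constants $M,\kappa>0$ with the following property. For every choice, sample and rule $f$, and all $\lambda>0$ and $\eta\in(0,1]$, there is a rule $f'$ such that for all $\psi$:*

*(i) $r(\psi,f')\le r(\psi,f)+\eta$, and*

*(ii) $r(\psi,f')\le r(\psi,f)-\eta\kappa e^{-\lambda}/\lambda$ if $r(\psi,f)-u_{M\lambda}(\psi,f)\ge c/\lambda$.*

*For $c=5$ one can take $M=1$.*

The rule $f'$ follows $f$ but occasionally switches, with a probability that decreases exponentially in the estimated mean of the selected action. So the worse action is abandoned about $e^{\lambda\Delta}$ times as readily as the better one, at whatever level the two means lie. No data on the other action are needed.

**Proof.** As $c>w$, we can choose first $\delta\in(0,1)$ small and then $\beta>1/8$ large such that
$$\gamma:=\frac{1-\delta}{w}\left(c-\frac1{e\beta\delta}\right)-\frac{8\beta}{8\beta-1}>0 .$$
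Set $M=2\beta/\delta$ and $\kappa=c\gamma$. For $c=5$ the values $\delta=1/2$ and $\beta=1/4$ will do, since $5-8/e>2$ and $w<1/2$. They give $M=1$.

Let $s_C=0$ if $k_C=0$, and otherwise let
$$s_C=\exp\left(-\lambda\left(\bar Y^C_{k_C}+\frac{\beta\lambda}{k_C}\right)\right).$$
The rule $f'$ selects $a$ according to $f$ and then switches to the other action with probability $\eta s_a$. Part (i) holds as $s_a\le1$. Moreover,
$$r(\psi,f)-r(\psi,f')=\eta\Delta\left(E[s_L1_{\{a=L\}}]-E[s_H1_{\{a=H\}}]\right).\tag{1}$$
Put $z=\lambda\Delta$ and $p=\Pr(a=L,\ k_L\ge M\lambda/\Delta)$. The hypothesis in (ii) states that $zp\ge c$.

We use a standard inequality. Let $S_k=k(\bar Y_k^C-\pi_C)$ for all $k$, or let $S_k=k(\pi_C-\bar Y_k^C)$ for all $k$. By Hoeffding's (1963) lemma, $\exp(\theta S_k-\theta^2k/8)$ is a supermartingale. Hence for $\theta,b>0$,
$$\Pr\left(\theta S_k-\theta^2k/8\ge b\text{ for some }k\right)\le e^{-b}.\tag{2}$$

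Consider first the better action. Let
$$Z=\sup_{k\geq1}\max\{0,\ \pi_H-\bar Y^H_k-\beta\lambda/k\}.$$
If $Z>y>0$ then $k(\pi_H-\bar Y_k^H)>ky+\beta\lambda$ for some $k$. So (2) with $\theta=8y$ gives $\Pr(Z>y)\le e^{-8\beta\lambda y}$, and therefore
$$E[e^{\lambda Z}-1]\le\int_0^\infty\lambda e^{\lambda y}e^{-8\beta\lambda y}\,dy=\frac1{8\beta-1}.$$
Since $s_H\le e^{-\lambda\pi_H}e^{\lambda Z}$, $Z\ge0$ and $\Pr(a=H)\le1-p$, we obtain
$$E[s_H1_{\{a=H\}}]\le e^{-\lambda\pi_H}\left(\frac{8\beta}{8\beta-1}-p\right).\tag{3}$$

Now consider the worse action. By (2) with $\theta=2\delta\Delta$, the probability that $\bar Y^L_k>\pi_L+\delta\Delta/2$ for some $k\ge M\lambda/\Delta$ is at most
$$\exp\left(-\frac{M\lambda}{\Delta}\cdot\frac{\delta^2\Delta^2}{2}\right)=e^{-\beta\delta z}.$$
For these $k$ we also have $\beta\lambda/k\le\delta\Delta/2$. So with probability at least $p':=p-e^{-\beta\delta z}$ we have both $a=L$ and $s_L\ge e^{-\lambda(\pi_L+\delta\Delta)}$. Thus
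$$E[s_L1_{\{a=L\}}]\ge e^{-\lambda\pi_H}e^{(1-\delta)z}p'.\tag{4}$$

As $ze^{-\beta\delta z}\le1/(e\beta\delta)$, we have $zp'\ge c-1/(e\beta\delta)>0$. The definition of $w$ gives $1+e^{(1-\delta)z}\ge(1-\delta)z/w$. Inserting (3) and (4) in (1) and using $p\ge p'$ yields
$$r(\psi,f)-r(\psi,f')\ge\eta\Delta e^{-\lambda\pi_H}\left(\left(1+e^{(1-\delta)z}\right)p'-\frac{8\beta}{8\beta-1}\right)\ge\eta\Delta e^{-\lambda}\gamma .$$
Finally, $zp\geq c$ implies $\Delta\ge c/\lambda$. This proves (ii). ■

We apply the lemma to the imitation rule $f$ for a sample of size $m$. Suppose that each member has maximum regret at most $W$, so that $r(\psi,f)\le W$. Given the sample, $L$ is selected with probability $k_L/m$. Hence $u_{M\lambda}(\psi,f)\le M\lambda/m$. Use part (ii) where $r(\psi,f)\ge c/\lambda+M\lambda/m$ and part (i) elsewhere. This shows
$$\sup_\psi r(\psi,f')\le\max\left\{\frac c\lambda+\frac{M\lambda}m+\eta,\ \ W-\frac{\eta\kappa e^{-\lambda}}\lambda\right\}.\tag{5}$$

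### 4.2 Learning in Equilibrium

We now come to the main result.

**Proposition 2** *Consider two actions, any set $\Psi$, any informational setting and any approximate equilibrium.*

*(a) If there are samples of size $m$ then $\limsup_nV_n\le5/\sqrt m$.*

*(b) If there are large samples, in particular under perfect recall, then $V_n\to0$.*

Notice that $1/\sqrt m$ is the order of regret obtained from a randomized trial with $m$ subjects (see Stoye, 2009). Here nobody designs a trial, and all members of a sample may well have chosen the same action.

**Proof.** Let $V=\limsup_nV_n$. Take $c=5$ and $M=1$, and fix $\lambda>0$, $\eta\in(0,1]$ and $0<\varepsilon<\eta\kappa e^{-\lambda}/\lambda$. All sufficiently late choices have a sample of size $m$ whose members have maximum regret at most $V+\varepsilon$. By (5), for all large $n$,
$$V_n\le\max\left\{\frac5\lambda+\frac\lambda m+\eta,\ \ V+\varepsilon-\frac{\eta\kappa e^{-\lambda}}\lambda\right\}+\varepsilon_n .$$
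The second entry of the maximum is strictly below $V$. Taking the limit superior we therefore find $V\le5/\lambda+\lambda/m+\eta$. Setting $\lambda=\sqrt{5m}$ and letting $\eta\to0$ gives $V\le2\sqrt{5/m}<5/\sqrt m$. Part (b) follows as $m$ is then arbitrary. ■

**Remark 3** *(Memory) No fixed sample size guarantees learning. Let $\Psi$ consist of the two Bernoulli decision-problems in which one mean is $\frac12+\frac1{8m}$ and the other is $\frac12-\frac1{8m}$. A single individual remembers her last $m$ actions and payoffs, and an initial recommendation that is correct with probability $3/4$. If she has always followed the recommendation, the likelihood ratio of her payoffs is at most $\left(\frac{4m+1}{4m-1}\right)^m<3$. Following it again is then a best response to the uniform prior. As this yields regret $1/(16m)$ in both decision-problems, it attains minimax regret in every round.*

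Schlag (2004, Proposition 6) finds that two individuals with a single round of memory can be imitative from round three on. Imitative behavior *preserves consensus*: if all chose the same action in the previous round then all choose it again. With perfect recall this cannot happen in any finite population.

**Corollary 4** *Consider two actions and finitely many individuals with perfect recall. Assume that $\Psi$ contains the Bernoulli decision-problems and that the kernels generating observations do not depend on $\psi$. Then no approximate equilibrium preserves consensus from some round on.*

**Proof.** Suppose that consensus is preserved from round $n_0$ on. By Proposition 2 there is $n\ge n_0$ such that, under $(2/3,1/3)$, all choose $A$ in round $n$ with positive probability. Play up to round $n$ has the same null sets under $(1/3,2/3)$. So in this second decision-problem all choose the worse action from round $n$ on with positive probability. This contradicts $V_n\to0$. ■

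### 4.3 The Slowest Speed of Learning

Let $V_n^*$ be the supremum of $V_n$ over all sets $\Psi\subseteq\mathcal P^2$, all informational settings with perfect recall and all their equilibria.

**Proposition 5** *With two actions, $\lim_{n\to\infty}V_n^*\ln n=w$.*

So there is a speed of learning that no network and no signal can undercut. The upper bound only uses that the individual herself attains minimax regret, and hence holds for arbitrary rules of the others. The lower bound is obtained with a single individual, $\Psi=\mathcal P^2$ and signals that are tailored to the given round $n$.

**Proof.** Fix $c>w$ and an individual, and let $v_t$ be her maximum regret in round $t$. As she can repeat her last action, $v_t$ is non-increasing. Let $\lambda\ge1$, $m=\lceil\lambda^3\rceil$ and $\eta=\lambda^{-2}$. Applying (5) to the sample of her own last $m$ choices gives
$$v_{t+m}\le\max\left\{\frac c\lambda+\frac{M+1}{\lambda^2},\ \ v_t-\frac{\kappa e^{-\lambda}}{\lambda^3}\right\}.$$
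Since $v_1\le1$, it follows that $v_n\le c/\lambda+(M+1)/\lambda^2$ whenever
$$n\ge1+\lceil\lambda^3\rceil\lceil\lambda^3e^\lambda/\kappa\rceil .$$
For $\lambda=\ln n-7\ln\ln n$ the right hand side is $O(n/\ln n)$. So this condition holds for all $n$ above a threshold that only depends on $c$. Hence $\limsup_nV_n^*\ln n\le c$, where $c>w$ was arbitrary. The matching lower bound is proved in the appendix. ■

### 4.4 Public Histories

Learning is much faster when there are no outside signals and the history is public. The reason is that a rule attaining minimax regret has to experiment in some decision-problem. This part of the argument holds in any setting.

**Lemma 6** *Suppose that there are two actions and that $f$ attains minimax regret, with maximum regret at least $v>0$. Then for any sample there is $\psi\in\Psi$ with $u_{20/v}(\psi,f)>v/2$.*

**Proof.** Suppose not. Apply Lemma 1 with $c=5$, $M=1$, $\lambda=20/v$ and $\eta=v/8$. Where $r(\psi,f)\ge3v/4$ we have $r-u_\lambda\ge v/4=5/\lambda$, so $f'$ lowers regret by an amount that is bounded away from zero. Elsewhere $r(\psi,f')\le7v/8$. So $f'$ has a strictly lower maximum regret than $f$, a contradiction. ■

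**Proposition 7** *Let $\Psi$ be the set of Bernoulli decision-problems with two actions. Assume that there are $N<\infty$ choices in each round and that each observation is exactly the list of all actions and payoffs of earlier rounds. Then an equilibrium exists, and every equilibrium satisfies*
$$V_n\le17\,(N/n)^{1/6}\quad\text{for all }n.$$

For $N=1$, total regret in the first $n$ rounds is thus $O(n^{5/6})$, uniformly over all decision-problems. We do not claim that the exponent is best possible. The bound carries over to arbitrary payoffs in $[0,1]$ if the history only records each payoff $x$ as a success with probability $x$ and as a failure otherwise.

The proof rests on the fact that an action can be chosen only a limited number of times while it is rare. The decision-problem supplied by Lemma 6 may change from round to round, but only polynomially many decision-problems can be told apart in $n$ rounds.

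**Proof.** There are finitely many observations in each round, so the rules form a compact set on which maximum regret is continuous. Hence an equilibrium exists. All choices in round $t$ have the same observation and therefore the same maximum regret $V_t$. As a choice from the previous round can be copied, $V_t$ is non-increasing.

Fix $n$, assume that $v:=V_n>0$ and put $\lambda=20/v$. Select one choice in each round $t\le n$, and take all choices of earlier rounds as its sample. Let $a(t)$ be its action and let $k(t)$ be the number of times this action was chosen in earlier rounds. By Lemma 6 there is $\psi_t$, with gap $\Delta_t$ and worse action $L_t$, such that
$$v/2<\Delta_t\Pr\nolimits_{\psi_t}\left(a(t)=L_t,\ k(t)<\lambda/\Delta_t\right).\tag{6}$$
In particular $\Delta_t>v/2$. So on the event in (6) we have $k(t)<2\lambda/v$ and $\Delta_t\le(\lambda+1)/(k(t)+1)$.

Let $Q$ be the distribution of play under the same rules when the two means are drawn independently from the Beta$(\frac12,\frac12)$ distribution. We use the following bound of Willems et al. (1995, Lemma 1). For any binary sequence of length $k\ge1$ and any success probability, the probability of the sequence is at most $2\sqrt k$ times its probability under the Beta$(\frac12,\frac12)$ mixture.

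The probability of a history before round $t$, together with $a(t)$, is the product of the likelihoods of the two payoff sequences and a factor that does not depend on $\psi$. One sequence has length $k(t)$ and the other has length below $Nn$. So its probability under $\psi_t$ is at most $4\sqrt{(k(t)+1)Nn}$ times its probability under $Q$. Thus (6) implies
$$\frac v2<4\sqrt{Nn}\,(\lambda+1)\,E_Q\left[\frac{1_{\{k(t)<2\lambda/v\}}}{\sqrt{k(t)+1}}\right].$$

Along the rounds in which $a(t)$ equals a given action, $k(t)$ is strictly increasing. So on every path the terms in brackets sum over $t\le n$ to at most
$$2\sum_{j=1}^{\lceil2\lambda/v\rceil}j^{-1/2}\le4\sqrt{2\lambda/v+1}\le4\sqrt{41}/v .$$
As $\lambda+1\le21/v$, summing over $t$ gives $nv/2<336\sqrt{41}\sqrt{Nn}/v^2$. Hence $v^3<672\sqrt{41}\sqrt{N/n}<17^3\sqrt{N/n}$. ■

## 5 Any Number of Actions

### 5.1 Preliminaries

We first describe the situations in which learning can stop. Let $\nu$ be a distribution of pairs $(\psi,a)\in\Psi\times\mathcal A$. We call $\nu$ *self-confirming* if
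$$\int1_{\{a=C\}}\,g(P_C)\,(\pi_D-\pi_C)\,d\nu\le0\tag{7}$$
for all actions $C,D$ and all continuous $g:\mathcal P\to[0,1]$. The inequality then also holds for all Borel $g:\mathcal P\to[0,1]$. It states that a Bayesian with prior $\nu$ who learns $a$ and its payoff distribution $P_a$ is willing to choose $a$.

Let $\ell_\nu(\psi)=E_\nu[\ell(\psi,a)\mid\psi]$. The *depth* of $\nu$ is the essential infimum of $\ell_\nu$. So the depth is at least $d$ if and only if
$$\int\varphi(\psi)\,(\ell(\psi,a)-d)\,d\nu\ge0\quad\text{for all continuous }\varphi:\Psi\to[0,1].\tag{8}$$

Let $d(\Psi)$ be the largest depth of a self-confirming distribution. Such distributions exist, for instance a point mass on a decision-problem and one of its best actions. The largest depth is attained because the integrands in (7) and (8) are continuous and the set of distributions on $\Psi\times\mathcal A$ is compact.

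For an example, let $(\frac12,1)$ and $(\frac12,0)$ be equally likely and let $a$ always be the first action. This distribution is self-confirming and leaves a Bayesian with expected regret $1/4$. Its depth is zero, as there is no regret in the second decision-problem.

### 5.2 Long Run Regret

**Proposition 8** *Consider $K\ge2$ actions and a nonempty closed set $\Psi\subseteq\mathcal P^K$.*

*(a) In every approximate equilibrium of every setting with large samples, $\limsup_nV_n\le d(\Psi)$.*

*(b) There is a setting with a single individual, perfect recall and one signal before round one that has an equilibrium with $V_n=d(\Psi)$ for all $n$.*

Learning is therefore guaranteed in all settings with large samples if and only if $d(\Psi)=0$. The result also locates the difference between the two decision criteria. A myopic Bayesian can be left with the *average* regret of a self-confirming distribution. Under minimax regret only its *smallest* regret across decision-problems counts.

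**Proof.** Consider part (a) and let $V=\limsup_nV_n$. We construct a self-confirming distribution of depth at least $V$. Take a countable set of continuous functions $g:\mathcal P\to[0,1]$ that is uniformly dense among all such functions. Enumerate the triples consisting of two actions and one of these functions as $(C_\tau,D_\tau,g_\tau)$, $\tau=1,2,\ldots$. Fix $j$ and let $\varepsilon=1/j$.

Given a sample, let $a$ be the action selected by the imitation rule $f^0$. Let $\hat P_C$ be the empirical distribution of the payoffs of $C$ in the sample. There is $m$ such that, for every sample of size $m$, every $\psi$ and every $\tau\le j$,
$$E_\psi\left[1_{\{a=C_\tau\}}\left|g_\tau(\hat P_{C_\tau})-g_\tau(P_{C_\tau})\right|\right]\le\varepsilon.\tag{9}$$
To see this, recall that the empirical distribution function of $k$ independent draws is at uniform distance more than $\xi$ from the true one with probability at most $2e^{-2k\xi^2}$ (Massart, 1990). Sum this bound over $k\ge k_0$ and use the uniform continuity of $g_\tau$. We obtain $k_0$, independent of $\psi$ and of $\tau\le j$, such that with probability at least $1-\varepsilon/3$ the error in $g_\tau$ is at most $\varepsilon/3$ for all lengths $k\ge k_0$. Moreover, $\Pr(a=C,\ k_C<k_0)\le k_0/m$ for each $C$. So (9) holds when $m\ge3k_0/\varepsilon$.

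Select a choice $i$ whose maximum regret is at least $V-\varepsilon$. Take it from a round $n$ so late that $\varepsilon_n\le\varepsilon$ and that $i$ has a sample of size $m$ whose members have maximum regret at most $V+\varepsilon$. Then $r(\psi,f^0)\le V+\varepsilon$ for all $\psi$, while every rule for $i$ has maximum regret at least $V-2\varepsilon$.

For $1\le\tau\le j$ let $f^\tau$ act like $f^0$, except that after selecting $C_\tau$ it switches to $D_\tau$ with probability $g_\tau(\hat P_{C_\tau})$. There is a prior $\mu$ with finite support such that
$$\int r(\psi,f^\tau)\,d\mu\ge V-3\varepsilon\quad\text{for }\tau=0,\ldots,j.\tag{10}$$
Otherwise the convex hull of the vectors $(r(\psi,f^\tau))_{\tau=0}^j$, $\psi\in\Psi$, would be disjoint from $[V-3\varepsilon,\infty)^{j+1}$. A separating hyperplane would then supply a mixture of $f^0,\ldots,f^j$ with maximum regret at most $V-3\varepsilon$, which is impossible.

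Let $\nu_j$ be the joint distribution of $\psi$ and $a$ when $\psi$ is drawn from $\mu$ and $a$ is selected by $f^0$. The function $V+\varepsilon-r(\psi,f^0)$ is nonnegative, and by (10) its integral is at most $4\varepsilon$. Hence for all continuous $\varphi:\Psi\to[0,1]$,
$$\int\varphi(\psi)\,(\ell(\psi,a)-V)\,d\nu_j\ge-4\varepsilon .$$
Next, for $1\le\tau\le j$,
$$r(\psi,f^0)-r(\psi,f^\tau)=E_\psi\left[1_{\{a=C_\tau\}}g_\tau(\hat P_{C_\tau})\right](\pi_{D_\tau}-\pi_{C_\tau}).$$
By (10) the integral of the left hand side is at most $4\varepsilon$. Together with (9) this gives
$$\int1_{\{a=C_\tau\}}\,g_\tau(P_{C_\tau})\,(\pi_{D_\tau}-\pi_{C_\tau})\,d\nu_j\le5\varepsilon .$$
Now let $j\to\infty$. Any weak limit point of $(\nu_j)$ satisfies (7), and satisfies (8) with $d=V$. This proves (a).

Consider part (b) and write $d=d(\Psi)$. If $d=0$ let the signal reveal $\psi$. Otherwise let $\nu$ be self-confirming with depth $d$. Fix a Borel version of the conditional probabilities $\nu(\cdot\mid\psi)$ and let $S=\{\psi:\ell_\nu(\psi)\ge d\}$. If $\psi\in S$ then, with probability $d/\ell_\nu(\psi)$, an action $C$ is drawn from $\nu(\cdot\mid\psi)$ and the signal is the recommendation $(C,P_C)$. In all other cases the signal reveals $\psi$.

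In every round let the individual follow the recommendation if there is one, and choose a best action otherwise. Her regret equals $d$ on $S$ and zero outside $S$.

Let $\mu$ be the prior whose density with respect to the marginal of $\nu$ on $\Psi$ is proportional to $\ell_\nu$. It is concentrated on $S$. Under $\mu$, conditional on a recommendation being made, $(\psi,C)$ has distribution $\nu$. Earlier payoffs are independent draws from the announced $P_C$ and so contain no further information. By (7) her rule in each round therefore minimizes expected regret under $\mu$. The minimum equals $d$, so no rule has maximum regret below $d$. ■

It remains to calculate the depth.

**Proposition 9** *With $K$ actions, $d(\Psi)\le(K-2)/(K-1)$ for every $\Psi$. Equality holds if $\Psi$ contains all Bernoulli decision-problems.*

Without any information, minimax regret over all decision-problems with $K$ actions equals $(K-1)/K$. So in the least favorable setting, unlimited experience is worth exactly as much as having one action less. For $K=2$ we obtain a second proof of Proposition 2(b).

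**Proof.** Let $\nu$ be self-confirming with depth $d>0$, and let $x$ be the essential infimum of $\pi_a$ under $\nu$. Almost surely
$$\max_D\pi_D=E_\nu[\pi_a\mid\psi]+\ell_\nu(\psi)\ge x+d .$$
In particular $x\le1-d$.

For $0<\varepsilon<d$ the event $\{\pi_a<x+\varepsilon\}$ has positive probability and is determined by $P_a$. On this event $a$ is not a best action, so $\sum_{D\ne a}\pi_D\ge x+d$. Let $g$ in (7) be the indicator of the distributions with mean below $x+\varepsilon$, and sum over all $C$ and all $D\ne C$. This gives $x+d\le(K-1)(x+\varepsilon)$. Letting $\varepsilon\to0$ we find
$$d\le(K-2)x\le(K-2)(1-d),$$
which is the upper bound.

For equality we may assume $K\ge3$. Assign the Bernoulli means $\frac1{K-1},1,0,\ldots,0$ to the actions in uniformly random order, and let $a$ be the action with mean $\frac1{K-1}$. Given $a$, every other action has expected payoff $\frac1{K-1}$. So this distribution is self-confirming, and its depth is $(K-2)/(K-1)$. ■

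**Remark 10** *(Restricted Decision-Problems) Learning can be guaranteed with many actions. Suppose that in each $\psi\in\Psi$ there are $K-1$ actions with a common, unknown mean and that the remaining action is at least as good. On the event used in the proof above, no action is then worse than $a$ and one is strictly better. This contradicts (7), so $d(\Psi)=0$.*

*On the other hand, failure with three actions requires neither ties nor signals when $\Psi$ is restricted. If $\Psi=\{(\frac35,1,0),(\frac35,0,1)\}$, then the first action has regret $\frac25$, while each other action has expected regret $\frac12$ under the uniform prior. An isolated individual therefore chooses the first action forever, although she knows that it is not best.*

## 6 Conclusion and Outlook

Incomplete learning is usually blamed on a lack of concern for the future. With two actions and large samples our results show that it also depends on the decision criterion. Individuals who attain minimax regret round by round act as if they moved their prior to those decision-problems in which behavior so far performs worst. No such prior can justify settling on the worse action. With three or more actions an individual may know that her action is not best without knowing where to go, and depth measures exactly how costly this can be.

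The results also clarify the role of imitation. It passes on the performance of earlier choices and is the benchmark in our proofs of convergence. However, in a finite population with perfect recall and no outside signals, equilibrium behavior never becomes purely imitative.

Several questions remain open. We do not know the correct exponent in Proposition 7. The largest long run regret with two actions and samples of size $m$ has only been located between $1/(16m)$ and $5/\sqrt m$. Finally, our negative results use either a signal or a restricted set of decision-problems. We have not determined whether an isolated individual with perfect recall learns when she faces all decision-problems with three actions and receives no signal.

## A Appendix: Settings in which Learning is Slow

We prove the lower bound in Proposition 5. There is a single individual with perfect recall, and $\Psi=\mathcal P^2$. The construction uses $n$ ladders of decision-problems. In each round a different ladder contains the worst case, and the individual has no reason to experiment on a ladder before its turn has come.

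Let $z$ attain the maximum in the definition of $w$ and let $\alpha=1/(1+e^z)$. Then $\alpha z=w$ and $\alpha/(1-\alpha)=e^{-z}$. Given $n\ge3$ put
$$J=1+\left\lceil\frac{\ln(n\ln n)}z\right\rceil,\qquad\Delta=\frac1{J+1},\qquad\rho=e^{-z(J-1)}\le\frac1{n\ln n},\qquad\alpha_t=\alpha(1-\rho)^{t-1}.$$
For $t=1,\ldots,n$ and $j=0,\ldots,J$ let $x_{t,j}=\left(j+\frac t{n+1}\right)\Delta$. These numbers are distinct and lie in $(0,1)$. *Ladder $t$* consists of the Bernoulli decision-problems $\psi_{t,1},\ldots,\psi_{t,J}$, where $\psi_{t,j}$ has means $x_{t,j-1}$ and $x_{t,j}$. The mean whose second index is even belongs to action $A$.

The signals are as follows. A decision-problem that lies on no ladder is revealed before round one. Under $\psi_{t,j}$ the individual instead receives before round one a recommendation, consisting of an action and its mean. The worse action is recommended with probability $\alpha_t$ and the better one otherwise. After round $t$ the decision-problem $\psi_{t,j}$ is revealed. Notice that the recommendation identifies the ladder, and that following it yields regret $\alpha_t\Delta$ everywhere on ladder $t$.

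Let $y_t$ be the value of minimax regret on ladder $t$ among rules that only use the recommendation. This value is attained, as the problem is finite. We claim that
$$y_t\ge\alpha_{t+1}\Delta.\tag{11}$$
Give $\psi_{t,j}$ prior probability $\mu_j$ proportional to $((1-\alpha_t)/\alpha_t)^j$. For $1\le j\le J-1$ the recommendation with mean $x_{t,j}$ arises in two ways. It names the better action of $\psi_{t,j}$ with total probability $\mu_j(1-\alpha_t)$. It names the worse action of $\psi_{t,j+1}$ with total probability $\mu_{j+1}\alpha_t$. These two probabilities are equal, and the same action is named in both cases. So under any rule this recommendation contributes $\mu_{j+1}\alpha_t\Delta$ to expected regret. Summing over $j$ gives $y_t\ge(1-\mu_1)\alpha_t\Delta$. Since $\mu_1\le(\alpha_t/(1-\alpha_t))^{J-1}\le\rho$, we obtain (11).

Now define the rule for round $s\le n$.

- If the decision-problem has been revealed, choose a best action.
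- On ladder $s$, use a rule that attains $y_s$.
- On any ladder $t>s$, follow the recommendation.

On a ladder $t>s$ regret equals $\alpha_t\Delta\le\alpha_{s+1}\Delta\le y_s$. So the maximum regret of this rule is $y_s$.

No rule does better. On ladder $s$ the individual has so far only chosen the recommended action, whose payoff distribution she was told. Her payoffs thus add nothing to the recommendation, and any rule has regret at least $y_s$ somewhere on this ladder. After round $n$ every decision-problem has been revealed and she chooses a best action. Hence these rules form an equilibrium.

Finally, $n\rho\to0$ and $\Delta\ln n\to z$. So by (11),
$$V_n^*\ge y_n\ge\alpha\Delta(1-\rho)^n=\frac{w-o(1)}{\ln n}.\qquad■$$
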